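# Random Scalarizations for Optimal DNF Approximation of Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone Boolean function may need about $2^n/\sqrt n$ terms to be written exactly as a DNF, and it is natural to ask how much an $\epsilon$ fraction of errors can save. Blais, Håstad, Servedio and Tan bounded the size of approximators that err only on true inputs, leaving a logarithmic gap in the exponent, and posed the opposite one-sided problem as open. We approach both problems by choosing the terms as optimizers of randomly weighted scalarizations, a technique from multiobjective optimization. For approximation from below, we determine the worst-case size up to a $\mathrm{poly}(n)$ factor. For approximation from above, we show that the worst-case size is $2^{n-\Theta(\sqrt n\log n)}$ for every fixed $\epsilon$. Our approximators are monotone, and for monotone DNFs we show that two-sided error adds little: some monotone function is misclassified on a $1/2-o(1)$ fraction of inputs by every monotone DNF of size $2^{n-\sqrt n\log^{11}n}$.

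## 1 Introduction

A monotone function $f:\{0,1\}^n\to\{0,1\}$ is determined by its minimal true inputs, just as the region dominated by a set of objective vectors is determined by its Pareto frontier. Listing these inputs gives the smallest disjunctive normal form (DNF) of $f$. For majority the list has $\Theta(2^n/\sqrt n)$ entries, so one looks for shorter DNFs that are correct on all but an $\epsilon$ fraction of the cube.

**DNF Approximation.** O'Donnell and Wimmer [8] showed that majority has approximators of size $2^{O(\sqrt n)}$, while another monotone function needs size $2^{\Omega(n/\log n)}$. Blais and Tan [2] studied approximators for arbitrary Boolean functions. Monotone functions of bounded influence have approximators of bounded width, even under biased measures [3, 6]. A general monotone function can have influence of order $\sqrt n$, where these results give no savings.

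**One-Sided Error.** A *lower* approximator satisfies $g\le f$, and an *upper* approximator satisfies $g\ge f$. The closest work to ours is that of Blais, Håstad, Servedio and Tan [1]. They constructed lower approximators of size $2^{n-\Omega_\epsilon(\sqrt n)}$ for all monotone $f$, and showed that lower approximators for majority need size $2^{n-O(\sqrt n\log n)}$. They asked about universal upper approximators, and about the true size under two-sided error.

There is an elementary baseline for both sides. A monotone function has a variable of influence at most $1/\sqrt n$, and fixing that variable to $0$ or to $1$ makes a one-sided error. Repeating this gives lower and upper approximators of size $2^{n-\lfloor\epsilon\sqrt n\rfloor}$. The question is how far beyond this baseline one can go.

**Random Scalarizations.** Golovin and Zhang [4] expressed the volume dominated by a Pareto frontier as the expected optimum of a randomly weighted scalarization, which amounts to integrating in polar coordinates. Zhang [11] showed that the optimizers of $T$ such scalarizations capture nearly all of this volume, whatever the shape of the frontier, and complemented this with a packing lower bound. We take our method from [11]. The rates there are for a fixed number of objectives, while our dimension grows, so the analysis has to be different.

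### 1.1 Our Contributions

A random weight vector defines a ray through the cube, and the scalarized optimizer is the point where the ray enters $f$. We use independent entry points as the terms of a DNF and measure the error along a fresh ray.

**Optimal One-Sided Approximators.** Entry points alone give lower approximators of optimal size, up to a polynomial factor. An upper approximator must cover every true input, including very rare ones. We obtain one by moving each input a short distance along a ray before testing it.

**Theorem 1** (Informal Restatement of Theorems 6, 7 and 8). *Fix $\epsilon\in(0,1)$, and let $[-a_\epsilon,a_\epsilon]$ have standard Gaussian measure $\epsilon$. Over monotone functions, the worst-case sizes $S^-$ of a lower and $S^+$ of an upper $\epsilon$-approximator satisfy*
$$\frac{n-\log S^-}{\sqrt n\log n}=\frac{a_\epsilon}{2}+o(1),\qquad \frac{a_\epsilon}{4}-o(1)\le\frac{n-\log S^+}{\sqrt n\log n}\le\frac{a_\epsilon}{2}+o(1).$$

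**Two-Sided Error.** Majority becomes far easier when errors are allowed on both sides. For monotone DNFs, we show that the worst case does not.

**Theorem 2** (Informal Restatement of Theorem 9). *For every fixed $\epsilon\in(0,1/2)$, the worst-case size of a monotone DNF that $\epsilon$-approximates a monotone function is $2^{n-\tilde\Theta(\sqrt n)}$.*

In summary, we:

- Close the gap in [1] for lower approximators, up to a polynomial factor in the size.
- Answer the question of [1] on upper approximators, up to a factor of two in the savings $n-\log S^+$.
- Determine the savings of monotone DNFs under two-sided error up to a polylogarithmic factor. This last result does not cover DNFs with negations.

## 2 Problem Setting and Notation

We identify $x\in\{0,1\}^n$ with a subset of $[n]$, and a Boolean function with its set of true inputs. The uniform measure is $\mu$. We write $\log$ for $\log_2$ and put $\ell=\lceil\log n\rceil$. The *size* of a DNF is its number of terms. A DNF is *monotone* if it has no negated variables, and then each term is a set $z$ that accepts the inputs $x\supseteq z$.

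**Definition 3.** A DNF $g$ is an **$\epsilon$-approximator** of $f$ if $\mu(f\ne g)\le\epsilon$. Let $S^-(n,\epsilon)$ be the least $S$ such that every monotone $f$ on $n$ variables has an $\epsilon$-approximator $g\le f$ of size at most $S$. Define $S^+(n,\epsilon)$ in the same way with $g\ge f$. Negations are allowed in both.

Let $\beta_k=2^{-n}\binom nk$, and let $B(i)$ be the total mass of the $i$ heaviest layers of the cube. These layers can be taken consecutive. Our bounds are stated in terms of
$$t=\max\{i\ge0:B(i)\le\epsilon\},\qquad R(i)=\binom{\lceil n/2\rceil}{i}.$$

Throughout, $0\le\epsilon\le\epsilon_0$ for a constant $\epsilon_0<1$, and $n$ is large in terms of $\epsilon_0$. The value of $\epsilon$ may depend on $n$. Then $t=O(\sqrt n)$, and each of the $t+2$ heaviest layers has mass $\Omega(n^{-1/2})$. Hence
$$B(t+2)\ge\epsilon+\tfrac2n,\qquad\text{and for }t\ge1,\quad B(t-1)\le\epsilon-\tfrac2n,\quad R(t-1)\ge R(t)/n.\tag{1}$$
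For fixed $\epsilon$, the central limit theorem gives $t=(a_\epsilon+o(1))\sqrt n$, so $\log R(t)=(a_\epsilon/2+o(1))\sqrt n\log n$.

### 2.1 Scalarizations for Monotone Functions

Draw $\lambda$ uniformly from $[0,1]^n$ and put $s_\lambda(z)=\min_{i\in z}1/\lambda_i$, with $s_\lambda(\emptyset)=\infty$. Up to a power, this is the hypervolume scalarization of [4, 11] restricted to the support of $z$.

Let $X_k$ be the set of indices of the $k$ smallest weights. We call $X_0\subset\dots\subset X_n$ the *ray* of $\lambda$. It is a uniformly random maximal chain, as in Lubell's proof of Sperner's theorem [7]. For monotone $f\not\equiv0$, let
$$\tau=\min\{k:f(X_k)=1\},\qquad z(\lambda)=X_\tau .$$
Then $z(\lambda)$ is the largest maximizer of $s_\lambda$ over $f$. The function $f\equiv0$ is trivial in all that follows.

Let $\kappa\sim\mathrm{Bin}(n,1/2)$ be independent of $\lambda$, so that $X_\kappa$ is uniform on the cube. Conditioning on $\lambda$ gives the following form of polar integration.

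**Lemma 4** (Measure in Expectation). *We have $\mu(f)=\Pr[\tau\le\kappa]$. Each of the events $\{\tau\le\kappa<\tau+i\}$ and $\{\kappa<\tau\le\kappa+i\}$ has probability at most $B(i)$.*

## 3 Lower Approximators

Draw independent weights $\lambda^1,\dots,\lambda^M$, and let $g_M$ be the monotone DNF with terms $z(\lambda^1),\dots,z(\lambda^M)$. Clearly $g_M\le f$. Our main lemma says that a fresh ray enters $g_M$ soon after it enters $f$. The reason is that a point which rays often reach after entering $f$ lies above many likely entry points.

**Lemma 5** (Covering Along a Ray). *For all $k,i\ge0$ with $k+i\le n$, and a ray independent of $g_M$,*
$$\Pr\big[f(X_k)=1,\ g_M(X_{k+i})=0\big]\le\frac{2^n}{M\,R(i)}.$$

By Lemma 4, a delay of $i$ steps costs at most $B(i)$ in measure. This gives our first bound.

**Theorem 6** (Size of Lower Approximators). *Every monotone $f$ has a monotone lower $\epsilon$-approximator of size at most $\lceil n^2\,2^n/R(t)\rceil$.*

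### 3.1 Lower Bounds and Optimality

A term rooted in the $t+2$ central layers covers only about $R(t)$ points of those layers. For lower approximators, this gives a matching bound at once.

For upper approximators, we scatter about $2^n/R(t)$ random minimal inputs in these layers. They are too few to cover much of the layers themselves. They are also too many for a short DNF to accept all of them without accepting almost the whole of these layers.

**Theorem 7** (One-Sided Lower Bounds).
$$S^-(n,\epsilon)\ge \frac{2^n}{n^3R(t)},\qquad S^+(n,\epsilon)\ge\frac{2^n}{n^6R(t)}.$$

Thus $S^-(n,\epsilon)$ equals $2^n/R(t)$ up to a polynomial factor. Neither negations nor a more careful choice of terms can improve on random scalarizations by more than this factor in the worst case.

## 4 Upper Approximators

Fix a random ordering of the variables, and let $u(x)$ be $x$ with its first $i$ zeros changed to ones. The pair $(x,u(x))$ is distributed as two points of a random ray, so $f\circ u$ exceeds $f$ by at most $B(i)$ in expected measure.

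By Lemma 5, $g_M\circ u$ misses so few true inputs of $f$ that we can list them individually. Moreover, $u$ almost always acts within the first $i\ell$ variables, so composing with $u$ increases the number of terms only mildly. The construction is Algorithm 1 in Appendix A.

**Theorem 8** (Size of Upper Approximators). *Every monotone $f$ has a monotone upper $\epsilon$-approximator of size at most*
$$n^2(e\ell)^t\,\frac{2^n}{\sqrt{R(t)}}.$$

Since $(e\ell)^t=R(t)^{o(1)}$, Theorems 6, 7 and 8 imply Theorem 1. We do not know whether the square root can be removed.

## 5 Two-Sided Error

**Theorem 9** (Two-Sided Lower Bound). *There are monotone functions $f$ on $n$ variables with $\mu(f)=1/2+o(1)$ such that every monotone DNF $g$ of size at most $2^{n-\sqrt n\log^{11}n}$ has $\mu(f\ne g)\ge1/2-o(1)$.*

Our $f$ is a random monotone CNF, the dual of Talagrand's construction [10] with slightly narrower clauses. In the spirit of O'Donnell and Wimmer [8], we plant a violated clause and show that $g$ rarely notices.

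A typical input accepted by a small $g$ has many ones that can be deleted together. However, this deletable set may change erratically from one input to the next. We stabilize it by stepping back along a random ray. A Rademacher bound then shows that it remains stable when the ray runs through the planted clause.

## A Upper Approximation Algorithm

**Algorithm 1: ShiftCover$(f,i,M)$**, for $1\le i\le n/\ell$.

1. Draw a uniformly random ordering of $[n]$, and independent weights $\lambda^1,\dots,\lambda^M$.
2. For each $i$-subset $U$ of the first $i\ell$ variables, let $P_U$ be the prefix of the ordering that ends at the last element of $U$.
3. For each such $U$ and each $a\le M$, output the term $(P_U\cup z(\lambda^a))\setminus U$.
4. Output as a term every $x$ with $f(x)=1$ that no term of step 3 accepts.

## B Missing Proofs

### B.1 Proofs for One-Sided Approximators

*Proof of Lemma 5.* For $|v|=k+i$, let $q(v)=\Pr[z(\lambda)\subseteq v]$, and let $\nu(v)$ be the number of $k$-subsets of $v$ on which $f=1$. If $X_k$ is one of these subsets, then $z(\lambda)\subseteq X_k\subseteq v$. So $q(v)\ge\nu(v)/\binom nk$.

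The pair $(X_k,X_{k+i})$ is uniform over $\binom nk\binom{n-k}i$ nested pairs, and $\Pr[g_M(v)=0]=(1-q(v))^M$. Since $q(1-q)^M\le1/M$, the probability in the lemma is
$$\sum_v\frac{\nu(v)(1-q(v))^M}{\binom nk\binom{n-k}i}\le\frac{\binom n{k+i}}{M\binom{n-k}i}=\frac{\binom nk}{M\binom{k+i}i}.$$
One of $n-k$ and $k+i$ is at least $\lceil n/2\rceil$, and both of the last two numerators are at most $2^n$. ∎

*Proof of Theorem 6.* For $t=0$, use the exact DNF. Otherwise take $i=t-1$ and $M=\lceil n2^n/R(i)\rceil$, which is within the claimed size by (1).

Suppose that $f(X_\kappa)=1$ and $g_M(X_\kappa)=0$. Then either $\tau\le\kappa<\tau+i$, or $\kappa\ge i$ and $f(X_{\kappa-i})=1$. By Lemmas 4 and 5, the expected error of $g_M$ is at most $B(i)+1/n\le\epsilon$. Some outcome therefore has error at most $\epsilon$. ∎

*Proof of Theorem 7.* Let $W$ be the union of the $t+2$ heaviest layers, and let $k_0\ge n/2-t-2$ be the lowest of them. By (1), $\mu(W)\ge\epsilon+2/n$. A set $z$ with $|z|\ge k_0$ has at most
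$$\sum_{j\le t+1}\binom{n-k_0}{j}\le(t+2)\,e^{O((t+2)^2/n)}R(t+1)\le n^2R(t)\tag{2}$$
supersets in $W$.

For $S^-$, let $f(x)=1$ if and only if $|x|\ge k_0$. In a lower approximator, the set of unnegated variables of any satisfiable term is itself accepted, so it has size at least $k_0$. By (2), each term accepts at most $n^2R(t)$ points of $W$. The approximator must accept at least $2^n/n$ points of $W$, which gives the first bound.

For $S^+$, draw $Y=\lfloor2^n/(n^3R(t))\rfloor$ independent uniform points of $W$, and let $f$ be the monotone DNF with these terms. By (2), $\mu(f\cap W)\le1/n$. So every upper $\epsilon$-approximator $g$ accepts all $Y$ points and satisfies
$$\mu(g\cap W)\le\epsilon+1/n\le\mu(W)-1/n.$$

A fixed $g$ satisfying this inequality accepts all $Y$ points with probability at most $e^{-Y/n}$. There are at most $(3^n+1)^S\le e^{2nS}$ functions with a DNF of size at most $S$. If $S<Y/(2n^2)$, the union bound shows that some $f$ has no upper $\epsilon$-approximator of size at most $S$. Finally, $Y/(2n^2)\ge2^n/(n^6R(t))$. ∎

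*Proof of Theorem 8.* For $t\le1$, use the exact DNF. Otherwise let $g$ be the output of Algorithm 1 with $i=t-1$ and $M=\lceil2^n/\sqrt{R(i)}\rceil$. Let $u(x)$ be $x$ together with its first $i$ zeros in the chosen ordering, or all its zeros if there are fewer. For uniform $x$, the pair $(x,u(x))$ is independent of $g_M$ and has the law of $(X_\kappa,X_{\min(\kappa+i,n)})$.

*Error.* Suppose that $x\supseteq(P_U\cup z)\setminus U$ for a sampled optimizer $z$. Then $x$ has at most $i$ zeros in the prefix $P_U$. So $u(x)\supseteq P_U\supseteq U$, and hence $u(x)\supseteq z$. The terms of step 3 therefore imply $f\circ u$. Those of step 4 imply $f$, and $f\le f\circ u$. Thus $f\le g\le f\circ u$, and the expected error is at most $B(i)\le\epsilon-2/n$ by Lemma 4.

*Size.* Step 3 outputs at most $M\binom{i\ell}i\le M(e\ell)^i$ terms. Suppose that $x$ has at least $i$ zeros among the first $i\ell$ variables and that $g_M(u(x))=1$. Then a term of step 3 with $U=u(x)\setminus x$ accepts $x$.

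The inputs with fewer than $i$ zeros there have measure at most $(e\ell)^i2^{-i\ell}\le(e\ell)^i/R(i)$. Lemma 5 bounds the expected measure of the other inputs listed in step 4 by $2^n/(MR(i))$. So the expected size is at most
$$S_0=4(e\ell)^i\,2^n/\sqrt{R(i)}.$$

The sum $\text{error}+\text{size}/(nS_0)$ has expectation at most $\epsilon$. Some outcome therefore has error at most $\epsilon$ and size at most $nS_0$, which is within the claimed bound by (1). ∎

### B.2 Proofs of Properties of the Random CNF

Set
$$w=\lfloor\sqrt n/\ell\rfloor,\qquad r=\lfloor\sqrt n/\ell^6\rfloor,\qquad d=\lceil\sqrt n\,\ell^9\rceil,\qquad\sigma=10\ell,\qquad m=\lfloor2^w\ln2\rfloor .$$
Call $x$ *central* if $\big||x|-n/2\big|\le\sqrt{n\ell}$. Central points have measure $1-o(1)$.

Let $C_1,\dots,C_m$ be independent uniform $w$-subsets of $[n]$, called *clauses*. Let $N(x)$ count the clauses disjoint from $x$, and let $f(x)=1$ if and only if $N(x)=0$. The mean of $N$ over the cube is $\theta=m2^{-w}$.

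**The planted experiment.** Given the clauses, choose one of them, $C$, uniformly, and order it uniformly as $c_1,\dots,c_w$. Let $y_0$ be a uniform subset of $[n]\setminus C$, and put
$$y_j=y_0\cup\{c_1,\dots,c_j\},\qquad F=\{c_1,\dots,c_\sigma\}.$$
The point $y_0$ has density $N/\theta$ with respect to $\mu$.

Starting from $j=\sigma$, pass repeatedly from $j$ to $j'=\min(r,\,j+\lfloor j/(2\ell)\rfloor)$ until $r$ is reached. We call these pairs $(j,j')$ *steps*. Every step but the last multiplies $j$ by at least $1+1/(3\ell)$, so there are $O(\ell^2)$ steps.

**Tests.** Put $K=R(\sigma)/\binom d\sigma$. For $D\subseteq[n]$, define a function on $\sigma$-sets by $h_D(F)=K\cdot\mathbf 1[F\subseteq D]$. Let $\mathcal H$ consist of $h_\emptyset=0$ and all $h_D$ with $|D|=d$. We use the norm $\|\psi\|=R(\sigma)^{-1}\sum_F|\psi(F)|$, for which $\|h_D\|=1$ when $|D|=d$.

For a map $x\mapsto\varphi_x$ from the cube to the convex hull of $\mathcal H$, define its variation along rays by
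$$\Delta_i(\varphi)=\mathbb E\big[\mathbf 1\{X_\kappa\text{ central}\}\,\|\varphi_{X_{\kappa+i}}-\varphi_{X_\kappa}\|\big].$$

**Lemma 10.** *Let $\mathcal G$ be a family of at most $2^n$ functions on a probability space, each with values in $\{0,A\}$ and mean at most $2$. For independent samples $F_1,\dots,F_Z$,*
$$\mathbb E\sup_{\psi,\psi'\in\operatorname{conv}\mathcal G}\ \sum_{a\le Z}\Big(|\psi-\psi'|(F_a)-\mathbb E|\psi-\psi'|\Big)=O\big(An+\sqrt{AnZ}\big).$$

*Proof.* Let $\xi_a$ be independent uniform signs. We use three standard facts [9, Chapter 26]:

- For any class of functions $\chi$, $\mathbb E\sup_\chi\sum_a(\chi(F_a)-\mathbb E\chi)\le2\,\mathbb E\sup_\chi\sum_a\xi_a\chi(F_a)$.
- Replacing each $\chi$ by $|\chi|$ does not increase the right side.
- For a finite set $V$ of vectors, $\mathbb E\max_{v\in V}\sum_a\xi_av_a\le\max_{v}\|v\|_2\sqrt{2\ln|V|}$.

A linear functional on a convex hull is maximized at a vertex. So the quantity in the lemma is at most
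$$4\,\mathbb E\max_{h\in\mathcal G}\sum_a\xi_ah(F_a)\le4A\sqrt{2n\,\mathbb E\max_h n_h},$$
where $n_h$ counts the samples with $h(F_a)\ne0$. Since $\mathbb Ee^{n_h}\le e^{4Z/A}$, Jensen's inequality gives $\mathbb E\max_hn_h\le n+4Z/A$. ∎

**Lemma 11.** *With probability $1-o(1)$, the clauses have the following properties. In (b) and (c), probabilities and expectations refer to the planted experiment.*

*(a) $\mu(f)=1/2+o(1)$.*

*(b) For every step $(j,j')$ and every map $\varphi$ into $\operatorname{conv}\mathcal H$,*
$$\mathbb E\big[\mathbf 1\{y_j\text{ central}\}\,|\varphi_{y_{j'}}(F)-\varphi_{y_j}(F)|\big]\le2\Delta_{j'-j}(\varphi)+1/n .$$

*(c) The law of $y_r$ is within $o(1)$ of $\mu$ in total variation. For every choice of $d$-sets $D(x)\subseteq x$ for the central points $x$,*
$$\Pr\Big[y_r\text{ central},\ |C\cap D(y_r)|<(1-\tfrac1\sigma)\tfrac{rd}{|y_r|}\Big]=O(1/\ell).$$

*Proof.* (a) A clause misses a central point with probability $(1+o(1))2^{-w}$, because $w\sqrt{n\ell}=o(n)$. All but an $o(1)$ fraction of pairs $x,x'$ are central with $|x\cup x'|\ge2n/3$. A clause misses both points of such a pair with probability at most $3^{-w}$. Hence $\mathbb E\mu(f)\to1/2$ and $\mathbb E\mu(f)^2\to1/4$, and Chebyshev's inequality applies.

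For (b) and (c), let $(j,j')$ be a step or the pair $(r,r)$, and put $i=j'-j\le j/(2\ell)$. Fix a central $x$ and an $i$-set $E$ disjoint from it. Call a clause *relevant* if it meets $x$ in exactly $j$ elements and contains $E$. The number $Z=Z(x,E)$ of relevant clauses is binomial. Let $\bar Z$ be its mean.

Only relevant clauses can produce the event $\{y_j=x,\ y_{j'}=x\cup E\}$, and each of them contributes probability
$$\omega=\Big[m\,2^{n-w}\tbinom wj\tbinom{w-j}i\Big]^{-1}.$$
In particular, $\sum_{x,E}\omega Z\le1$ and $\sum_{x,E}\omega\bar Z\le1$. Averaging over the clauses and using symmetry,
$$\omega\bar Z=\frac{\Pr[\mathrm{Bin}(n-w,\frac12)=|x|-j]}{\binom n{|x|}\binom{n-|x|}i}=(1+o(1))\Pr[X_\kappa=x,\ X_{\kappa+i}=x\cup E].\tag{3}$$
The second equality holds uniformly by Stirling's formula, again because $w\sqrt{n\ell}=o(n)$.

It follows from (3) that $\bar Z\ge\frac12\binom wjn^{-i}$. Since $j\le w/3$, $w/\sigma\ge2n/d$ and $K\le(n/d)^\sigma$, we have
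$$\tbinom wj\ge2^{j-\sigma}\tbinom w\sigma\ge2^{j-\sigma}(w/\sigma)^\sigma\ge2^jK.$$
Also $n^i\le2^{j/2}$ and $2^{j/2}\ge n^5$. Therefore
$$\bar Z\ge Kn^5/2.\tag{4}$$

(b) Given which clauses are relevant, their intersections with $x$ are independent uniform $j$-subsets $G_1,\dots,G_Z$ of $x$. For a set $G$, write $\mathbb E_G$ for the average over its $\sigma$-subsets. Define
$$\mathrm{Dev}(x,E)=\sup_{\psi,\psi'\in\operatorname{conv}\mathcal H}\ \sum_{a\le Z}\big(\mathbb E_{G_a}|\psi-\psi'|-\mathbb E_x|\psi-\psi'|\big)\ \ge 0 .$$

Because $x$ is central, $\binom{|x|}\sigma=(1+o(1))R(\sigma)$, and so $\mathbb E_x|\psi|\le(1+o(1))\|\psi\|$. In particular, every member of $\mathcal H$ has mean at most $2$. Choosing a uniform $\sigma$-subset of each $G_a$ gives independent uniform $\sigma$-subsets of $x$. Jensen's inequality, Lemma 10 and (4) now give
$$\mathbb E\,\mathrm{Dev}=O\big(Kn+\sqrt{Kn\bar Z}\big)=O(\bar Z/n^2).$$
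Also $\mathbb E|Z-\bar Z|\le\sqrt{\bar Z}=O(\bar Z/n^2)$.

In the planted experiment, given $C$, $y_j$ and $y_{j'}$, the set $F$ is a uniform $\sigma$-subset of $C\cap y_j$. So the left side of (b) is at most
$$\sum_{x,E}\omega\bar Z\ \mathbb E_x|\varphi_{x\cup E}-\varphi_x|\ +\ \sum_{x,E}\omega\big(4|Z-\bar Z|+\mathrm{Dev}\big).$$
By (3), the first sum is at most $2\Delta_i(\varphi)$. The second sum does not depend on $\varphi$ and has expectation $O(n^{-2})$. By Markov's inequality, with probability $1-o(1)$ it is at most $1/n$ for all $O(\ell^2)$ steps.

(c) Take $j=j'=r$ and $E=\emptyset$. The sum $\sum_x\omega|Z-\bar Z|$ has expectation $O(n^{-2})$. Together with (3), this gives the total variation claim.

For a $d$-set $D\subseteq x$ and a uniform $r$-subset $G$ of $x$, the variable $|G\cap D|$ has mean $\rho=rd/|x|=(2+o(1))\ell^3$ and variance at most $\rho$. So the indicator of $|G\cap D|<(1-1/\sigma)\rho$ has mean at most $\sigma^2/\rho=O(1/\ell)$.

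Apply Lemma 10 with $A=1$ to these indicators and the zero function, and call the resulting supremum $\mathrm{Dev}'(x)$. The probability in (c) is at most $O(1/\ell)+\sum_x\omega\,\mathrm{Dev}'(x)$. The last sum does not depend on the sets $D(x)$ and has expectation $O(n^{-2})$, so Markov's inequality finishes the proof. ∎

### B.3 Proofs for Two-Sided Error

Let $g$ be a monotone DNF whose terms all have size at most $n/2-2d$. Call $v$ *live* if $g(v)=1$ and $|v|\ge n/2-d$. For live $v$, fix a $d$-set $D(v)\subseteq v$ that avoids some term accepting $v$. For other $v$, put $D(v)=\emptyset$.

Given $x$, let $x^-$ be a uniformly random subset of $x$ of size $w\lfloor|x|/w\rfloor$, and define
$$\varphi_x=\mathbb E\,h_{D(x^-)}\in\operatorname{conv}\mathcal H .$$
If $F\subseteq D(v)$ for a live $v\subseteq x$, then $x\setminus F\supseteq v\setminus D(v)$. Since $g$ is monotone,
$$\varphi_x(F)>0\ \Longrightarrow\ g(x\setminus F)=1.\tag{5}$$

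**Lemma 12.** *For this map and $1\le i\le w$, we have $\Delta_i(\varphi)=O\big(\ell\sqrt{i/w}\big)$.*

*Proof.* Divide the levels into blocks $\{b,\dots,b+w-1\}$, with $b$ a multiple of $w$, and fix one block. Let $\Phi$ be a uniform $\sigma$-subset of $D(X_b)$ if $X_b$ is live, and a dummy symbol otherwise. Its entropy in nats is at most $\sigma\ln n=O(\ell^2)$.

For $k$ in the block, the conditional law of $\Phi$ given $X_k$ assigns mass $\varphi_{X_k}(F)/R(\sigma)$ to each $\sigma$-set $F$. Given $X_k$, the variables $\Phi$ and $X_{k+i}$ are independent. So when $k+i$ is also in the block, Pinsker's inequality gives
$$\tfrac12\,\mathbb E\|\varphi_{X_{k+i}}-\varphi_{X_k}\|^2\le I(\Phi;X_k\mid X_{k+i})=H(\Phi\mid X_{k+i})-H(\Phi\mid X_k).$$
Summed over these $k$, the right side telescopes to at most $iH(\Phi)=O(i\ell^2)$.

By unimodality, the sum over all blocks of the largest $\beta_k$ in the block is at most $1/w+O(n^{-1/2})=O(1/w)$. By Cauchy–Schwarz, the levels $k$ for which $k+i$ is in the same block contribute $O(\ell\sqrt{i/w})$ to $\Delta_i(\varphi)$. There are at most $i$ other levels in each block. Their total mass is $O(i/w)$, and the norm never exceeds $2$. ∎

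*Proof of Theorem 9.* Fix clauses as in Lemma 11. All estimates below are uniform in $g$.

*Removing wide terms.* A term of size more than $n/2-2d$ accepts at most $n^{3d}=2^{O(\sqrt n\ell^{10})}$ central points. By the size assumption, deleting all such terms changes $g$ on a set of measure $o(1)$. So we may assume there are none, and define $\varphi$ as above.

*Moving along the planted clause.* In the planted experiment, let $J$ be the indicator that $g(y_0)=0$ and that $y_0,\dots,y_r$ are all central. Note that $J$ depends only on $y_0$. Since $y_\sigma\setminus F=y_0$, (5) gives $J\varphi_{y_\sigma}(F)=0$.

Sum Lemma 11(b) over the $O(\ell^2)$ steps, whose lengths add up to at most $r$. By Lemma 12 and Cauchy–Schwarz,
$$\mathbb E\big[J\varphi_{y_r}(F)\big]\le O\Big(\ell\sqrt{\ell^2r/w}+\ell^2/n\Big)=O(\ell^{-1/2}).\tag{6}$$

*Averaging over $F$.* Draw $y_r^-$ from $y_r$ with fresh randomness, and put $D=D(y_r^-)$. The left side of (6) equals $\mathbb E[Jh_D(F)]$. Given $C$, $y_0$, $y_r$ and $y_r^-$, the set $F$ is a uniform $\sigma$-subset of the $r$-set $C\cap y_r$.

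Suppose that $y_r$ is central, $y_r^-$ is live, and $|C\cap D|\ge(1-1/\sigma)\rho$, where $\rho=rd/|y_r|\ge\sigma^2$. Since $K\ge(1-o(1))(|y_r|/d)^\sigma$, the conditional mean of $h_D(F)$ is
$$K\,\frac{\binom{|C\cap D|}\sigma}{\binom r\sigma}\ge K\Big(\frac{(1-2/\sigma)\,d}{|y_r|}\Big)^\sigma\ge e^{-2}-o(1).$$
The assumption on $|C\cap D|$ fails while the other two hold with probability $O(1/\ell)$. This follows from Lemma 11(c), after fixing the random choice of $x^-$ for every $x$. Therefore (6) implies
$$\Pr[J=1,\ y_r^-\text{ live}]=o(1).$$

For uniform $x$, the pair $(x^-,x)$ has the law of $(X_{w\lfloor\kappa/w\rfloor},X_\kappa)$. Lemma 4, applied to $g$, shows that $x^-$ is live with probability at least $\mu(g)-B(w)-o(1)=\mu(g)-o(1)$. By Lemma 11(c), the same holds for $y_r^-$. The points $y_0,\dots,y_r$ are all central with probability $1-o(1)$, so
$$\Pr[g(y_0)=1]\ge\mu(g)-o(1).$$

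*Conclusion.* Since $y_0$ has density $N/\theta$, the last inequality says that $\operatorname{Cov}_\mu(g,N)\ge-o(1)$. Harris's inequality [5] states that a nondecreasing and a nonincreasing function have nonpositive covariance under $\mu$. The function $N+f=\max(N,1)$ is nonincreasing, so
$$\operatorname{Cov}_\mu(g,f)\le-\operatorname{Cov}_\mu(g,N)\le o(1).$$
Together with $\mu(f)=1/2+o(1)$, this gives
$$\mu(f\ne g)=\mu(f)+\mu(g)-2\mu(f)\mu(g)-2\operatorname{Cov}_\mu(g,f)\ge\tfrac12-o(1).\qquad∎$$
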